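# Damping Moves the Phase Transition of Amplitude-Based Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damping is routinely added to message passing algorithms as a stabilizer. It leaves their fixed points unchanged, so it is not expected to affect their phase transitions. We show that it does affect the transition of AMP.A, the phase retrieval algorithm of Ma, Xu and Maleki. AMP.A recovers a complex signal of dimension $n$ from $m\approx\delta n$ measurements when $\delta>\delta_{\rm AMP}=64/\pi^2-4\approx2.48$. We first prove that no continuation of the $\ell_2$ regularizer improves this threshold, and that a simple line search is the best continuation. We then add a constant damping weight $\epsilon$ and prove three facts: (i) every $\epsilon\in(0,1)$ strictly lowers the threshold; (ii) for $\epsilon=1/6$, any $\delta\ge9/4$ suffices; (iii) for small $\epsilon$ the threshold is given exactly by a fixed point system, and equals $\delta_{\rm AMP}\big(1-2\epsilon+(2+\frac\pi2)\epsilon^2+O(\epsilon^3)\big)$. The reason is that the iterates are chaotic, and damping averages out part of their error.

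## 1 Motivation

In noiseless phase retrieval one observes
$$y_a=|(Ax_*)_a|,\qquad a=1,\dots,m,$$
where $A$ is a complex Gaussian matrix, and seeks $x_*\in\mathbb C^n$ up to a global phase. We work in the limit $m,n\to\infty$ with $m/n\to\delta$.

Ma, Xu and Maleki [1, 2] derived an approximate message passing (AMP) algorithm, called AMP.A, for the problem
$$\min_x\ \sum_a\big(y_a-|(Ax)_a|\big)^2+\frac\mu2\|x\|_2^2 .$$
They vary $\mu$ along the iterations, a device known as continuation. For one such strategy they proved that any nonzero initial correlation leads to recovery when $\delta>\delta_{\rm AMP}=64/\pi^2-4$. They found numerically that spectral initialization lowers this only to about $2.41$.

Implementations of AMP are usually *damped*: each new iterate is averaged with the previous one [3, 4]. Damping schemes that admit a state evolution appear in [5, 6, 7], where they serve to obtain convergence. To our knowledge, nobody has asked whether damping changes the number of measurements that AMP needs with a Gaussian matrix. We address three questions.

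- **Q.1** Can a better continuation improve on $\delta_{\rm AMP}$?
- **Q.2** Can constant damping improve on it?
- **Q.3** If so, by how much?

The answer to Q.1 is no, and the answer to Q.2 is yes. For Q.3 we give the exact threshold under light damping and an explicit bound under moderate damping.

The closest earlier work is by Saglietti, Lu and Lucibello [8]. In the real-valued problem they attribute the failure of AMP.A to replica symmetry breaking. They obtain lower thresholds, evaluated numerically, with a different algorithm whose nonlinearity is smoothed. Bayesian AMP uses a nonlinearity matched to the channel. Its threshold in the complex model is numerically about $2.027$ [9]; see [10] for random initialization in the real model. We do not claim to improve on that value. Our subject is the effect of damping alone, with the nonlinearity of AMP.A left as it is.

## 2 Damped AMP.A Algorithm

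For vectors in $\mathbb C^N$ we write $\langle a,b\rangle=a^{\rm H}b/N$ and $\|a\|^2=\langle a,a\rangle$. We take $A_{ai}\sim\mathcal{CN}(0,1/n)$ i.i.d. and $\|x_*\|\to1$. This is the model of [1] with $A$ and $y$ multiplied by $\sqrt\delta$. Put
$${\rm ph}(p)=\frac p{|p|},\qquad g(p,y)=y\,{\rm ph}(p)-p .$$

Fix a damping weight $\epsilon\in[0,1)$ and let $\gamma=1-\epsilon$. The starting point $\tilde x^0$ is independent of $A$, with $\|\tilde x^0\|\to1$ and $\langle x_*,\tilde x^0\rangle\to\sqrt{u_0}$ for some $u_0\in(0,1)$. With $\tilde o^0=0$, the algorithm is
$$
\begin{aligned}
\tilde p^t&=A\tilde x^t-\tfrac2\delta\tilde o^t, &\qquad (x^t,o^t,p^t)&=\lambda_t(\tilde x^t,\tilde o^t,\tilde p^t),\\
g^t&=g(p^t,y), & r^{t+1}&=2\big[-{\rm div}_t\,x^t+\delta^{-1}A^{\rm H}g^t\big],\\
\tilde x^{t+1}&=\epsilon x^t+\gamma r^{t+1}, & \tilde o^{t+1}&=\epsilon o^t+\gamma g^t ,
\end{aligned}\tag{1}
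$$
where ${\rm div}_t=\frac1m\sum_a\frac{y_a}{2|p^t_a|}-1$.

For $\epsilon=0$ and $\lambda_t\equiv1$, this is the algorithm analyzed in [1]. Changing the sequence of ridge parameters multiplies the iterate and the Onsager term by a common scalar, whose sign is immaterial. We therefore call a *continuation* any sequence of scalars $\lambda_t$ that are computed from the past of the iteration and converge in probability to positive constants. The *line search* continuation is
$$\lambda_t=\langle y,|\tilde p^t|\rangle/\|\tilde p^t\|^2,$$
which minimizes $\sum_a(y_a-\lambda|\tilde p^t_a|)^2$. It has no tuning parameter.

Let $\mathsf K(u)$ and $\mathsf E(u)$ be the complete elliptic integrals $\int_0^{\pi/2}(1-u\sin^2\phi)^{\mp1/2}d\phi$. Throughout, $v=1-u$. Define
$$F(u)=\mathsf E-\tfrac v2\mathsf K,\qquad S(u)=\frac{\mathsf E-v\mathsf K}{u},\qquad\psi(k)=kS(k^2).$$
If $U,U'$ are standard complex Gaussians with real correlation $k$, then
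$$\mathbb E\,\overline{{\rm ph}\,U}\,{\rm ph}\,U'=\psi(k),\qquad\mathbb E|U||U'|=F(k^2).$$
These classical identities give the maps $\psi_1$ and $\psi_2$ of [1].

With damping, the state evolution (SE) must track correlations between different iterations.

**Definition 1.** Let $Z,W_0$ be independent standard complex Gaussians, and let $\tilde P_0=\sqrt{u_0}Z+\sqrt{v_0}W_0$. Writing $\lambda_t$ also for its limit, set
$$P_t=\lambda_t\tilde P_t,\qquad G_t=g(P_t,|Z|),\qquad u_t=\frac{|\mathbb E\bar ZP_t|^2}{\mathbb E|P_t|^2},$$
$$\tilde P_{t+1}=\epsilon P_t+\gamma\big(\psi(\sqrt{u_t})Z+\Xi_{t+1}\big).$$
Here $(\Xi_t)_{t\ge1}$ is a circular Gaussian process, independent of $(Z,W_0)$, with $\mathbb E\bar\Xi_{s+1}\Xi_{t+1}=\frac4\delta\mathbb E\bar G_sG_t$.

All covariances are real, by symmetry under conjugation.

**Theorem 1 (asymptotic characterization).** *For each $t$, the Gram matrix of $(x_*,x^0,\dots,x^t)$ converges in probability to the covariance matrix of $(Z,P_0,\dots,P_t)$. The empirical law of $(Ax_*,p^0,\dots,p^t)$ converges in probability to the law of this Gaussian vector in the Wasserstein distance $W_2$.*

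The proof is in Appendix A and needs no smoothing of $g$.

Under line search, $\mathbb E|P_t|^2=F(u_t)^2$. The asymptotic mean square error is then $1-2\sqrt{u_t}F(u_t)+F(u_t)^2$, so recovery means $u_t\to1$.

## 3 Main results for the SE

### 3.1 The undamped algorithm

Define
$$\Delta(u)=\frac{4\,(1-F(u)^2)}{(1-u)\,S(u)^2}.$$
This function decreases strictly from $\Delta(0)=\delta_{\rm AMP}$ to $\Delta(1^-)=2$ (Lemma 3).

**Theorem 2 (optimal continuation).** *Let $\epsilon=0$. Among all continuations, line search maximizes $u_t$ for every $t$. If $\Delta(u_0)<\delta$, then $u_t\to1$ under line search. If $\Delta(u_0)>\delta$, then $u_t\to0$ under every continuation.*

### 3.2 The damped algorithm

From now on we use line search. Define the threshold
$$\delta_c(\epsilon)=\inf\{\delta_0:\ u_t\to1\text{ for all }\delta>\delta_0\text{ and all }u_0\in(0,1)\}.$$
Theorem 2 gives $\delta_c(0)=\delta_{\rm AMP}$.

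**Theorem 3 (damping lowers the threshold).** *For every $\epsilon\in(0,1)$ we have $\delta_c(\epsilon)<\delta_{\rm AMP}$. For $\epsilon=1/6$, we have $u_t\to1$ for every $\delta\ge9/4$ and every $u_0\in(0,1)$.*

To state the exact threshold, let $f(c)=\frac{64}{\pi^2}\psi(c)-4c$. Consider the following system for a number $\delta$ and two bounded sequences $(C_\tau)_{\tau\ge1}$ and $(D_\tau)_{\tau\ge0}$, with $C_0=1$:
$$
\begin{aligned}
C_{\tau+1}&=\epsilon C_\tau+\gamma D_\tau,\\
D_\tau&=\epsilon D_{\tau+1}+\gamma f(C_{\tau+1})/\delta\qquad(\tau\ge0),\\
1&=\epsilon^2+\gamma^2\delta_{\rm AMP}/\delta+2\epsilon\gamma D_0 .
\end{aligned}\tag{2}
$$

**Theorem 4 (exact threshold for light damping).** *There is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, system (2) has a unique solution $(\delta_*,C,D)$ near $(\delta_{\rm AMP},0,0)$, and $\delta_c(\epsilon)=\delta_*$. This value is analytic in $\epsilon$, and*
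$$\delta_c(\epsilon)=\Big(\frac{64}{\pi^2}-4\Big)\Big(1-2\epsilon+\big(2+\tfrac\pi2\big)\epsilon^2+O(\epsilon^3)\Big).$$

The proofs are in Appendices B–E. Two consequences are worth noting.

1. At $\delta=9/4$ we have $\Delta(0.73)>\delta$. Every undamped version of AMP.A therefore loses the signal completely, even from a squared correlation of $0.73$. The damped version recovers it from any positive correlation.
2. The gain needs no knowledge of $u_t$ and no additional multiplications by $A$ per iteration.

## 4 Damping and Chaos

### 4.1 Intuition

Damping preserves the fixed points of an iteration. However, when AMP.A fails it is not near a fixed point. Its mean square error settles, while the error vector keeps changing direction.

For small $u_t$, the errors in $x^t$ and $r^{t+1}$ are almost orthogonal. Averaging the two vectors keeps the signal and multiplies the error variance by about $\epsilon^2+\gamma^2\approx1-2\epsilon$. This is the slope in Theorem 4. System (2) describes the stationary chaotic state, in the manner of the mean-field theory of random neural networks [11].

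To make this quantitative, write
$$P_t=F(u_t)\big(\sqrt{u_t}Z+\sqrt{v_t}W_t\big),\qquad V_{t+1}=\frac{\Xi_{t+1}}{S(u_t)\sqrt{v_t}} .$$
Since $\mathbb E|G_t|^2=1-F(u_t)^2$, we have $\mathbb E|V_{t+1}|^2=\Delta(u_t)/\delta$. Put $M=\epsilon F+\gamma S$ and $\beta_t=\epsilon F(u_t)/M(u_t)$. Definition 1 becomes
$$\sqrt{T_t}\,W_{t+1}=\beta_tW_t+(1-\beta_t)V_{t+1},\qquad\frac{v_{t+1}}{u_{t+1}}=T_t\,\frac{v_t}{u_t},\tag{3}$$
where, with $\varrho_t=\mathbb E\bar W_tV_{t+1}$,
$$T_t=\beta_t^2+(1-\beta_t)^2\,\Delta(u_t)/\delta+2\beta_t(1-\beta_t)\varrho_t.\tag{4}$$
The correlation with the signal improves exactly when $T_t<1$. We therefore need an upper bound on $\varrho_t$, which depends on the whole history.

### 4.2 The innovation bound

We control the history through one number, the fraction of the variance of $P_t$ that the past cannot predict:
$$\eta_t=\frac{{\rm Var}(P_t\mid Z,P_0,\dots,P_{t-1})}{\mathbb E|P_t|^2},\qquad\eta_0=v_0.$$
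Define
$$H(\eta)=\frac{1-\psi(1-\eta)}\eta-\psi'(1-\eta),$$
$$B(u,\eta)=H(\eta)+v\Big[\psi'(1-\eta)-\tfrac12F(u)\mathsf K(u)\Big].$$

**Lemma 1.** *Let $0<\eta\le\eta_t$, and evaluate all functions at $u=u_t$. Then*
$$\varrho_t^2\le\frac\Delta\delta-\frac{4\eta B(u,\eta)}{\delta vS^2},\qquad\eta_{t+1}\ge\frac{4\gamma^2B(u,\eta)}{\delta M^2\,(u+vT_t)}\,\eta .$$

We have $\psi'(k)=\mathsf K(k^2)-S(k^2)\to\infty$ as $k\to1$. Hence $B(u,\eta)\to\infty$ as $\eta\to0$ for every $u<1$. This reflects the singularity of ${\rm ph}(p)$ at the origin, and means that Bolthausen's criterion for the convergence of AMP [12] fails. By Lemma 1, if $\sup_t u_t<1$ then $\inf_t\eta_t>0$, so no amount of damping makes the iterates settle.

The next lemma turns this into a recovery guarantee.

**Lemma 2.** *Let $\epsilon\in(0,1)$.*

*(a) If $\Delta(u_s)<\delta$ for some $s$, then $u_t\to1$.*

*(b) Let $0=b_0<\dots<b_L<1$ with $\Delta(b_L)<\delta$. Let $\theta_1\ge\dots\ge\theta_L>0$ with $\theta_j\le1-b_j$. Put $e_j=(\Delta(b_{j-1})/\delta-1)_+$. Suppose that $e_1<2\epsilon/\gamma$ and that, for each $j$,*
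$$4\gamma^2B(u,\theta_j)\ge\delta M(u)^2\quad\text{for }u\in[b_{j-1},b_j],\tag{5}$$
$$\theta_j>\frac{\gamma^2}\epsilon(1-b_{j-1})\,e_j\Big(1-\frac{\gamma^2e_j}{4\epsilon}\Big).\tag{6}$$
*Then $u_t\to1$ for every $u_0\in(0,1)$.*

## 5 Future work

We have not determined $\delta_c(\epsilon)$ beyond light damping, and we do not expect $9/4$ to be optimal. A formal limit of (2) as $\epsilon\to1$ suggests that weak correlations are amplified once
$$\delta>2\int_0^1f=\frac{256}{\pi^2}-\frac{64}\pi-4\approx1.57.$$
The bottleneck for full recovery would then lie at an intermediate correlation. We have not proved this.

Theorems 3 and 4 concern line search and a starting point independent of $A$. It would be interesting to treat the continuation $\lambda_t\equiv1$ of [1], spectral initialization, and noisy measurements.

## Appendix A: Proof of Theorem 1

We use the conditioning method of [12, 13]. Error terms $o(1)$ are in norm and in probability.

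**Preliminaries.** If $P_t$ has positive conditional variance given $(Z,P_0,\dots,P_{t-1})$, then so does $G_t$. Thus $G_t$ is outside the span of its predecessors, and $\Xi_{t+1}$ and $P_{t+1}$ have positive conditional variance given the past. By induction, the covariance matrices of $(Z,P_0,\dots,P_t)$ and $(G_0,\dots,G_t)$ are nonsingular.

Let $d_j=\mathbb E\frac{|Z|}{2|P_j|}-1$. The weak derivatives of $g$ are integrable. Gaussian integration by parts therefore gives, for $U$ in the span of $Z$ and the $P_i$,
$$\mathbb E\bar UG_j=\tfrac12\psi(\sqrt{u_j})\,\mathbb E\bar UZ+d_j\,\mathbb E\bar UP_j.\tag{7}$$

Put $\xi^{j+1}=r^{j+1}-\psi(\sqrt{u_j})x_*$ and $\zeta^{j+1}=A\xi^{j+1}-\frac2\delta g^j$. By (1), $x^t$ and $p^t$ are the same linear combination of $(x_*,x^0,\xi^1,\dots,\xi^t)$ and of $(Ax_*,p^0,\zeta^1,\dots,\zeta^t)$, respectively.

We prove the theorem, together with ${\rm div}_t\to d_t$, by induction. The case $t=0$ is the law of large numbers. Since $g$ has linear growth and is almost everywhere continuous, $W_2$ convergence at time $t$ extends to the vectors $g^0,\dots,g^t$.

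Let $\mathcal X={\rm span}(x_*,x^0,\dots,x^t)$ and $\mathcal G={\rm span}(g^0,\dots,g^{t-1})$. The history reveals $A$ on $\mathcal X$ and $A^{\rm H}$ on $\mathcal G$, and $A^{\rm H}\mathcal G\subset\mathcal X$. Given the history, the block $\Pi_{\mathcal G}^\perp A\Pi_{\mathcal X}^\perp$ is distributed as for an independent copy of $A$.

**Multiplication by $A^{\rm H}$.** Write $g^t=\sum_{j<t}\omega_jg^j+g^\perp$ with $g^\perp\perp\mathcal G$. For $j\le t$ we have $o^j\in\mathcal G$, so $\langle x^j,A^{\rm H}g^\perp\rangle=\frac mn\langle p^j,g^\perp\rangle$. The same identity holds for the pair $(x_*,Ax_*)$. With $q^j=\psi(\sqrt{u_j})x_*+2d_jx^j$, (7) yields
$$\tfrac2\delta\Pi_{\mathcal X}A^{\rm H}g^\perp=q^t-\sum_{j<t}\omega_jq^j+o(1).$$
Since $\xi^{j+1}=\frac2\delta A^{\rm H}g^j-q^j+o(1)$, it follows that
$$\xi^{t+1}=\sum_{j<t}\omega_j\xi^{j+1}+h+o(1),\qquad h=\tfrac2\delta\Pi_{\mathcal X}^\perp A^{\rm H}g^\perp .$$
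The conditional law of $A$ gives $\|h\|^2=\frac4\delta\|g^\perp\|^2+o(1)$.

**Multiplication by $A$.** Now condition on $h$ as well. We have $Ah\perp\mathcal G$ and
$$\langle g^\perp,Ah\rangle=\tfrac{n\delta}{2m}\|h\|^2=\tfrac2\delta\|g^\perp\|^2+o(1).$$
Let $\Pi$ be the projection onto ${\rm span}(g^0,\dots,g^t)$. Then $\Pi^\perp Ah=\|h\|\Pi^\perp w$ for a fresh standard Gaussian vector $w$. The operator norm of $A$ is bounded in probability, so
$$\zeta^{t+1}=\sum_{j<t}\omega_j\zeta^{j+1}+\|h\|w+o(1).$$
These expressions for $\xi^{t+1}$ and $\zeta^{t+1}$ match the regression of $\Xi_{t+1}$ on $\Xi_1,\dots,\Xi_t$. This proves both claims at time $t+1$. It also shows that the line search scalar converges to a positive constant.

**The divergence.** Conditionally, $\tilde p^{t+1}$ equals a fixed vector plus $\gamma\|h\|\Pi^\perp w$. Convergence in $W_2$ gives $\max_a|g^j_a|^2=o(m)$, so nonsingularity gives $\max_a\Pi_{aa}\to0$. With probability tending to one, the conditional means of $|\tilde p_a^{t+1}|^{-3/2}$ are therefore uniformly bounded.

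Hence the entries with $|\tilde p^{t+1}_a|<\kappa$ contribute $O(\sqrt\kappa)$ in conditional mean to $\frac1m\sum_a y_a/|\tilde p^{t+1}_a|$. The remaining entries are covered by $W_2$ convergence. Letting $\kappa\to0$ gives ${\rm div}_{t+1}\to d_{t+1}$. ∎

## Appendix B: Special functions and proof of Theorem 2

The standard series and differentiation formulas for $\mathsf K$ and $\mathsf E$ give
$$S=\sum_{j\ge0}s_ju^j,\qquad s_0=\frac\pi4,\qquad\frac{s_{j+1}}{s_j}=\frac{(2j+1)^2}{4(j+1)(j+2)},$$
as well as $F'=S/4$ and $F-S=uvS'$. Thus $S$ and $F$ increase from $\pi/4$ to $1$, and $S\le M\le F$.

**Lemma 3.** *(a) $\Delta'<0$ on $[0,1)$, $\Delta(0)=\delta_{\rm AMP}$ and $\Delta(1^-)=2$.*

*(b) $H\ge0$, and for $0<\eta'\le\eta\le1$,*
$$B(u,\eta')\ge B(u,\eta)+vH(\eta)\log(\eta/\eta').$$

*Proof.* (a) The recursion for $s_j$ gives
$$S-2vS'=\sum_js_j\frac{3(2j+1)}{2(j+2)}u^j,\qquad F=\sum_js_j\frac{j+1}{(2j-1)^2}u^j .$$
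The ratio of the coefficients is $\frac{3(2j+1)(2j-1)^2}{2(j+1)(j+2)}$. It equals $3/4$ for $j=0,1$ and increases afterwards. A quotient of power series with positive coefficients is strictly increasing when the coefficient ratio is nondecreasing and nonconstant. So $q=2F/(S-2vS')$ is strictly decreasing, with $q(1^-)=2$.

With $w=S(S-2vS')>0$ we have
$$vS^2=\int_u^1w,\qquad4(1-F^2)=\int_u^1qw .$$
Thus $\Delta(u)$ is a weighted average of $q$ over $(u,1)$. Hence $\Delta(1^-)=2$ and $\Delta'=(\Delta-q)w/(vS^2)<0$. The value at $0$ follows from $F(0)=S(0)=\pi/4$.

(b) Write $\psi''(k)=\sum_{j\ge1}a_jk^{2j-1}$, where $a_j=2j(2j+1)s_j$. For $j\ge1$,
$$\frac{a_{j+1}}{a_j}=\frac{4j^2+8j+3}{4j^2+8j}>1 .$$
Therefore
$$\chi(k):=(1-k)\psi''(k)=\frac k{1+k}\sum_{j\ge1}(a_j-a_{j-1})k^{2j-2}$$
is nonnegative and increasing. Integration by parts gives $H(\eta)=\frac1\eta\int_{1-\eta}^1\chi$. So $H$ is decreasing and $H(\eta)\ge\chi(1-\eta)\ge0$. Finally,
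$$-\eta\,\partial_\eta B=H(\eta)-u\chi(1-\eta)\ge vH(\eta).$$
Integrating in $\log\eta$ proves the claim. ∎

*Proof of Theorem 2.* For any continuation, let $R_t^2=\mathbb E|P_t|^2$. Then $\mathbb E|G_t|^2=1-F^2+(R_t-F)^2$ with $F=F(u_t)$. Hence
$$\frac{v_{t+1}}{u_{t+1}}=\frac{4\,\mathbb E|G_t|^2}{\delta\,u_tS(u_t)^2}\ge\frac{\Delta(u_t)}\delta\cdot\frac{v_t}{u_t},$$
with equality for line search. The right side is decreasing in $u_t$, so line search is optimal by induction.

Under line search, if $\Delta(u_0)<\delta$, then $u_t$ increases and every factor $\Delta(u_t)/\delta$ is at most $\Delta(u_0)/\delta<1$. So $u_t\to1$. If $\Delta(u_0)>\delta$, the same argument gives $u_t\to0$, and optimality extends this to every continuation. ∎

## Appendix C: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $U=P_t/F$. Since $\eta\le\eta_t$, we may write $U=U_0+\sqrt\eta\,N$, where $N$ is a standard complex Gaussian independent of $(Z,P_0,\dots,P_{t-1},U_0)$. Let $U'$ and $G'$ be obtained from $U$ and $G_t$ by resampling $N$.

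The variables $G_0,\dots,G_{t-1}$ do not depend on $N$. So the squared $L^2$ distance from $G_t$ to their span is at least
$$\tfrac12\mathbb E|G_t-G'|^2=\mathbb E\big[|Z|^2(1-{\rm Re}\,\overline{{\rm ph}\,U}\,{\rm ph}\,U')\big]-2F\,{\rm Re}\,\mathbb E\big[|Z|\,\overline{{\rm ph}\,U}\,(U-U')\big]+F^2\eta .$$

For the first term, give $Z$ variance $\tau$. The correlation of $U$ and $U'$ becomes $1-\eta/(u\tau+v)$. Differentiating the density of $Z$ at $\tau=1$ inserts the factor $|Z|^2-1$. Hence
$$\mathbb E\big[(|Z|^2-1)\,\overline{{\rm ph}\,U}\,{\rm ph}\,U'\big]=u\eta\,\psi'(1-\eta),$$
and the first term equals $1-\psi(1-\eta)-u\eta\psi'(1-\eta)$.

Integration by parts in $N$ shows that the second term is $-\eta F\,\mathbb E[|Z|/|U|]$. Another integration by parts gives
$$F=\mathbb E\big[\bar U|Z|\,{\rm ph}\,U\big]=\tfrac12uS+\tfrac12\mathbb E\big[|Z|/|U|\big],$$
so $\mathbb E[|Z|/|U|]=\mathsf E(u)$. Since $\mathsf E-F=v\mathsf K/2$, the three terms sum to $\eta B(u,\eta)$.

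The map $G_j\mapsto\frac{\sqrt\delta}2\Xi_{j+1}$ is an isometry. Also, $Z,P_0,\dots,P_t$ span the same space as $Z,W_0,\Xi_1,\dots,\Xi_t$. Therefore
$$I:={\rm Var}(V_{t+1}\mid Z,P_0,\dots,P_t)\ge\frac{4\eta B(u,\eta)}{\delta vS^2}.$$
As $W_t$ is a unit vector in that span, $\varrho_t^2\le\Delta/\delta-I$. By (3), $\eta_{t+1}=v(1-\beta_t)^2I/(u+vT_t)$, and $1-\beta_t=\gamma S/M$. Both claims follow. ∎

*Proof of Lemma 2.* We use the bounds $1-\beta_t\ge\gamma\pi/4$ and $\beta_t/(1-\beta_t)\ge\epsilon/\gamma$.

(a) By (3) and the triangle inequality,
$$\sqrt{T_t}\le\beta_t+(1-\beta_t)\sqrt{\Delta(u_t)/\delta}.$$
Since $\Delta$ decreases, induction shows that for $t\ge s$ the sequence $u_t$ increases and $T_t$ is bounded by a constant less than one.

(b) Suppose that $u_t\in[b_{j-1},b_j]$ and $\eta_t\ge\theta_j$. If $u_0\le b_L$, this holds at $t=0$ because $\eta_0=v_0$. Lemma 1, (5) and $M\ge S$ give
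$$\varrho_t^2\le1+e_j-\frac{\theta_j}{\gamma^2(1-b_{j-1})}<\Big(1-\frac{\gamma e_j}{2\epsilon}\Big)^2,$$
where the last inequality is a rearrangement of (6). Thus $1-\varrho_t\ge\frac{\gamma e_j}{2\epsilon}+\kappa$, for some $\kappa>0$ independent of $t$ and $j$. By (4),
$$T_t-1=(1-\beta_t)^2\Big[\frac{\Delta(u_t)}\delta-1-\frac{2\beta_t}{1-\beta_t}(1-\varrho_t)\Big]\le-\frac{\pi^2\gamma\epsilon\kappa}8 .$$

So $u_{t+1}>u_t$. Since $T_t<1$, Lemma 1 and (5) also give $\eta_{t+1}\ge\theta_j$. The $\theta_j$ are nonincreasing, so the hypothesis persists as long as $u_t\le b_L$. The ratio $v_t/u_t$ therefore decays geometrically until $u_t>b_L$, and then (a) applies. ∎

## Appendix D: Proof of Theorem 3

By Lemma 2(a), we may assume $\delta\le\delta_{\rm AMP}$.

**Arbitrary damping.** Take $L=1$ and $b_1=1/2$. Since $H\ge0$ and $\psi'(1^-)=\infty$, we can fix $\theta_1\le1/2$ with $4\gamma^2B(u,\theta_1)\ge\delta_{\rm AMP}$ on $[0,1/2]$. This gives (5), as $M\le1$. When $\delta$ is close enough to $\delta_{\rm AMP}$, we have $\Delta(1/2)<\delta$, and $e_1$ is small enough for the remaining conditions. Hence $\delta_c(\epsilon)<\delta_{\rm AMP}$.

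**The case $\epsilon=1/6$, $\delta=9/4$.** Conditions (5) and (6) read
$$B(u,\theta_j)\ge0.81\,M(u)^2,\qquad\theta_j>\tfrac{25}6(1-b_{j-1})\,e_j\big(1-\tfrac{25}{24}e_j\big).$$

Take $L=9$, with the exact values of $b_j$ and $(1-\theta_j)^2$ listed below. The other columns are rounded. They require $\mathsf K$ and $\mathsf E$ only at these arguments, which are tabulated in [14, Table 17.1].

| $b_j$ | $(1-\theta_j)^2$ | $\Delta(b_j)$ | $\theta_j$ | right side of (6) | $H(\theta_j)$ | $B(b_j,\theta_j)$ | $0.81M(b_j)^2$ |
|---|---|---|---|---|---|---|---|
| 0.15 | 0.35 | 2.4610 | 0.4084 | 0.3872 | 0.3340 | 0.5487 | 0.5228 |
| 0.25 | 0.45 | 2.4414 | 0.3292 | 0.2996 | 0.3527 | 0.5555 | 0.5398 |
| 0.35 | 0.55 | 2.4180 | 0.2584 | 0.2422 | 0.3714 | 0.5645 | 0.5585 |
| 0.44 | 0.65 | 2.3931 | 0.1938 | 0.1865 | 0.3909 | 0.5835 | 0.5771 |
| 0.52 | 0.74 | 2.3673 | 0.1398 | 0.1386 | 0.4100 | 0.6075 | 0.5953 |
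| 0.60 | 0.81 | 2.3371 | 0.1000 | 0.0986 | 0.4267 | 0.6200 | 0.6155 |
| 0.66 | 0.87 | 2.3110 | 0.0673 | 0.0619 | 0.4431 | 0.6451 | 0.6323 |
| 0.73 | 0.92 | 2.2757 | 0.0408 | 0.0373 | 0.4592 | 0.6590 | 0.6543 |
| 0.80 | 0.97 | 2.2333 | 0.0151 | 0.0127 | 0.4799 | 0.7011 | 0.6798 |

The table verifies (6), and (5) at $u=b_j$, with margins above $10^{-3}$. Also $\Delta(b_9)<9/4$, $\theta_j\le1-b_j$, and $e_1<0.105<2\epsilon/\gamma$.

Since $B(b_j,\theta_j)>H(\theta_j)$, the bracket in the definition of $B$ is positive at $(b_j,\theta_j)$. The functions $F\mathsf K$ and $\psi'$ are increasing. So $B(\cdot,\eta)$ is decreasing on $[0,b_j]$ for every $\eta\le\theta_j$. As $M$ is increasing, it suffices to check (5) at $u=b_j$, and Lemma 2(b) applies.

**Larger $\delta$.** Write $\delta=\frac94\tau$ with $1\le\tau\le4\delta_{\rm AMP}/9<1.11$. Keep the $b_j$ and replace $\theta_j$ by $\theta_j\tau^{-8}$.

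The table gives $(1-b_j)H(\theta_j)\ge0.095$ and $0.81M(b_j)^2\le0.68$. By Lemma 3(b), $B(b_j,\cdot)$ increases by at least $0.76\log\tau$. The value required by (5) increases by at most $0.68(\tau-1)$, which is no larger on this range. So (5) still holds.

For (6), as long as $e=e_j(\tau)$ is positive we have $e\le0.105$, and
$$-\frac{d\log\big(e(1-\frac{25}{24}e)\big)}{d\log\tau}=\frac{1+e}e\cdot\frac{1-\frac{25}{12}e}{1-\frac{25}{24}e}>9 .$$
The right side of (6) thus decays faster than $\tau^{-8}$, so (6) still holds. ∎

## Appendix E: Proof of Theorem 4

**The stationary solution.** The function $f$ is analytic in the unit disc, with $f(0)=0$ and
$$\ell:=\frac{f'(0)}{\delta_{\rm AMP}}=\frac\pi{4+\pi}<0.44 .$$
At $\epsilon=0$, system (2) has the solution $(\delta_{\rm AMP},0,0)$. Its linearization there is
$$(\dot\delta,\dot C,\dot D)\mapsto\big(\dot C_{\tau+1}-\dot D_\tau,\ \dot D_\tau-\ell\dot C_{\tau+1},\ \dot\delta/\delta_{\rm AMP}\big),$$
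which is invertible in the supremum norm.

The implicit function theorem gives a locally unique analytic solution, with $C_{\tau+1}$ and $D_\tau$ of order $\epsilon$ uniformly in $\tau\ge0$. The equations for $\tau=0$ give $C_1=\epsilon+D_0+O(\epsilon^2)$ and $D_0=\ell C_1+O(\epsilon^2)$. Hence $D_0=\frac\pi4\epsilon+O(\epsilon^2)$. Substituting in
$$\delta_*=\frac{\gamma^2\delta_{\rm AMP}}{1-\epsilon^2-2\epsilon\gamma D_0}$$
gives the stated expansion.

**The two-time recursion.** For $s\le t$, let $c_{s,t}=\mathbb E\bar W_sW_t$ and $\varrho_{s,t}=\mathbb E\bar W_sV_{t+1}$. Then $\varrho_{0,t}=0$, and (3) gives
$$\sqrt{T_t}\,c_{s,t+1}=\beta_tc_{s,t}+(1-\beta_t)\varrho_{s,t}\qquad(s\le t),\tag{8}$$
$$\sqrt{T_s}\,\varrho_{s+1,t}=\beta_s\varrho_{s,t}+(1-\beta_s)\,\mathbb E\bar V_{s+1}V_{t+1}\qquad(s<t).\tag{9}$$

Near the origin, $\mathbb E\bar V_{s+1}V_{t+1}$ is a smooth function of $(\sqrt{u_s},\sqrt{u_t},c_{s,t})$, because the covariance of $(Z,P_s,P_t)$ is nonsingular there. Replacing $Z$ by $-Z$ shows that it is unchanged when the first two arguments both change sign. When these two arguments vanish,
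$$\mathbb E\bar G_sG_t=\psi(c_{s,t})-\tfrac{\pi^2}{16}c_{s,t}.$$
Therefore, near the origin,
$$\mathbb E\bar V_{s+1}V_{t+1}=f(c_{s,t})/\delta+O(u_s+u_t).\tag{10}$$
Also $\beta_t=\epsilon(1+O(u_t))$.

**Stability.** We choose constants in the following order: a large $K$, then a small $\bar u$, then a small $\epsilon_0\le1/K$. The constants implied by $O(\cdot)$ depend on none of them.

Let $\delta\in[\delta_*-\epsilon,\delta_{\rm AMP}]$ and $u_t^*=\max_{j\le t}u_j$. Fix a time $t_1$ with $u^*_{t_1}\le\bar u$, and put
$$\Theta_s=|\delta-\delta_*|+u_{t_1}^*+\epsilon(3/4)^s .$$
We claim that, for $0\le s\le t\le t_1$,
$$|c_{s,t}-C_{t-s}|\le1.1K\Theta_s,\qquad|\varrho_{s,t}-D_{t-s}|\le K\Theta_s,\qquad T_t=1+O(\Theta_t).\tag{11}$$

The first bound is trivial when $s=t$, and in particular at $t=0$. Assume the first bound at time $t$, and the third at all earlier times. For $s<t$, both $c_{s,t}$ and $C_{t-s}$ then lie in a neighborhood of zero on which (10) holds and $|f'|/\delta_*\le1/2$.

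The second bound holds for $s=0$, since $D_t=O(\epsilon)$. To pass from $s$ to $s+1$, subtract the second equation of (2) from (9). Replacing $(T_s,\beta_s,\delta)$ by $(1,\epsilon,\delta_*)$ costs $O(\Theta_s)$. Hence
$$|\varrho_{s+1,t}-D_{t-s-1}|\le\big(\epsilon K+0.55K+O(1)\big)\Theta_s\le\tfrac34K\Theta_s\le K\Theta_{s+1}.$$

Next, subtract the last equation of (2) from (4):
$$T_t-1=\gamma^2\Big(\frac{\Delta(u_t)}\delta-\frac{\delta_{\rm AMP}}{\delta_*}\Big)+O(K\epsilon\,\Theta_t).\tag{12}$$
As $K\epsilon\le1$, this gives the third bound.

Finally, subtract the first equation of (2) from (8):
$$|c_{s,t+1}-C_{t+1-s}|\le\big(1.1\epsilon K+\gamma K+O(1)\big)\Theta_s\le1.1K\Theta_s .$$
This proves (11). Taking $t_1=t$ shows that (12) holds whenever $u^*_t\le\bar u$, with $\Theta_t=|\delta-\delta_*|+u_t^*+\epsilon(3/4)^t$.

**Success above $\delta_*$.** Take $\epsilon_0$ small enough that $\Delta(\bar u)<\delta_*$. By Lemma 2(a), it suffices to show that $u_t$ exceeds $\bar u$ at some time when $\delta_*<\delta\le\delta_{\rm AMP}$. Suppose that it never does.

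Since $\Delta'(0)<0$, the first term in (12) is at most $-\kappa(u_t+\delta-\delta_*)$, for an absolute constant $\kappa>0$. For small $\epsilon_0$, as long as $u_t\ge u_t^*/2$, we get
$$T_t\le1-\tfrac\kappa2(\delta-\delta_*)+\epsilon(3/4)^t .$$
The product of these bounds over any time interval is at most $e^{4\epsilon}<2$. By (3), the condition $u_t\ge u_t^*/2$ therefore persists. Then $v_t/u_t\to0$, a contradiction.

**Failure below $\delta_*$.** Let $\delta_*-\epsilon<\delta<\delta_*$, and take $u_0$ sufficiently small compared with $\delta_*-\delta$. As long as $u_t^*\le2u_0$, (12) gives, after decreasing $\kappa$ if necessary,
$$T_t\ge1+\tfrac\kappa2(\delta_*-\delta)-\epsilon(3/4)^t .$$
All partial products of these bounds are at least $1-4\epsilon\ge1/2$. So $u_t^*\le2u_0$ persists, and $v_t/u_t\to\infty$. Thus $u_t\to0$, and $\delta_c(\epsilon)=\delta_*$. ∎
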